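# A least-squares proof of the O'Donnell–Servedio inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Donnell and Servedio showed that the degree-one Fourier coefficients of a $\pm1$-valued function with a decision tree of size $s$ sum to at most $\sqrt{\log_2 s}$. For monotone functions this bounds the average sensitivity. This note proves the inequality by computing one mean square in two ways. We also shorten their proof of the sharp bound for depth $d$, and include the application to learning monotone functions under the uniform distribution.

## 1 Decision trees and least squares

Fix $f\colon\{-1,1\}^n\to\{-1,1\}$. All expectations are over a uniformly random input $x$.

**Fourier coefficients and influences:** For $S\subseteq[n]$ put $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\mathbf E[f\chi_S]$, and abbreviate $\hat f(\{i\})$ to $\hat f(i)$. Set

$$X=x_1+\dots+x_n,\qquad L=\sum_{i=1}^n\hat f(i)=\mathbf E[fX].$$

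The *influence* $\mathrm{Inf}_i(f)$ is the probability that flipping $x_i$ changes $f$, and the *average sensitivity* is $\mathrm I(f)=\sum_i\mathrm{Inf}_i(f)$. If $f$ is monotone, averaging $f(x)x_i$ over $x_i$ gives $1$ when flipping $x_i$ changes $f$, and $0$ otherwise. Thus for monotone $f$ we have $\hat f(i)=\mathrm{Inf}_i(f)$ and $L=\mathrm I(f)$. In particular the majority function, with ties sent to $1$, satisfies

$$\mathrm I(\mathsf{Maj}_d)=\mathbf E|x_1+\dots+x_d|. \tag{1}$$

**Leaves:** The *size* of a decision tree is its number of leaves. Repeated queries can be deleted, so we take the variables along each path to be distinct. We identify a leaf with the set of inputs that reach it. A leaf of depth $k$ then has probability $2^{-k}$. On it, $f$ and the $k$ queried variables are constant, while the other $n-k$ variables are independent uniform signs. Inside an expectation, $k$ denotes the depth of the leaf containing $x$.

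Our goal is the main theorem of O'Donnell and Servedio [OS04].

**Theorem 1** *Suppose a decision tree of size $s$ and depth at most $d$, where $d\ge1$, computes $f\colon\{-1,1\}^n\to\{-1,1\}$. Then:*

1. $\sum_{i}\hat f(i)\le\sqrt{\log_2 s}$.
2. $\sum_{i}\hat f(i)\le \mathrm I(\mathsf{Maj}_d)$. *This bound is at most $\sqrt d$, and is asymptotic to $\sqrt{2d/\pi}$.*

*For monotone $f$, both are bounds on $\mathrm I(f)$.*

**Proof:** *Part 1.* Consider the function $X-Lf$. Over the whole cube, its mean square is

$$\mathbf E[X^2]-2L\,\mathbf E[fX]+L^2=n-L^2.$$

On a leaf of depth $k$ it is a constant $c$ plus $n-k$ independent uniform signs, so its mean square there is $c^2+n-k\ge n-k$. Averaging over the leaves gives $n-L^2\ge n-\mathbf E[k]$. By concavity of the logarithm,

$$L^2\le \mathbf E[k]\le\log_2\mathbf E[2^k]=\log_2 s,$$

where the equality holds because each leaf contributes $2^{-k}\cdot2^k=1$ to $\mathbf E[2^k]$.

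*Part 2.* Add unused variables if needed so that $n\ge d$. Let the tree go on querying fresh variables until it has made exactly $d$ queries, and let $Y$ be the sum of the answers. Each of the $2^d$ answer strings has probability $2^{-d}$, so $\mathbf E|Y|=\mathrm I(\mathsf{Maj}_d)$ by (1). On each leaf, $f$ is constant and $X-Y$ has mean zero. Hence

$$L=\mathbf E[fY]\le\mathbf E|Y|=\mathrm I(\mathsf{Maj}_d).$$

Part 1, applied to $\mathsf{Maj}_d$ with $s=2^d$, gives $\mathrm I(\mathsf{Maj}_d)\le\sqrt d$. Each of the $d$ influences of $\mathsf{Maj}_d$ equals $2^{1-d}\binom{d-1}{\lfloor d/2\rfloor}$, so Stirling's formula gives the asymptotics. $\square$

**Remarks:**

1. *Earlier proofs.* The proof in [OS04] introduces variables $P_i$, equal to $x_i$ if that bit is queried and to $0$ otherwise. It rewrites $L$ as $\mathbf E[f\sum_iP_i]$, applies Cauchy–Schwarz, uses the fact that the dependent variables $P_i$ are pairwise orthogonal, and bounds $\mathbf E[k]$ by induction on the tree. The journal version [OS07] and the textbook proof [O'D14, §8.6] reach $L^2\le\mathbf E[k]$ by the same plan. Blais, Tan and Wan [BTW15] replace Cauchy–Schwarz by an entropy argument but keep the orthogonality calculation.

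   In Part 1, expanding one square replaces the path variables, the identity for $L$, Cauchy–Schwarz and the orthogonality calculation. We never have to consider correlations between adaptively queried bits.

2. *Borrowed ideas.* The closest precedent for Part 1 is Schramm and Steif's proof of their revealment theorem [SS10, Theorem 1.8]. After conditioning on the queried bits and applying Cauchy–Schwarz, they subtract the Fourier weight left on unread variables from the total weight. We use that accounting directly on $X-Lf$, the residual of the best approximation to $X$ by a multiple of $f$. This choice makes their two preliminary steps unnecessary.

   The step $\mathbf E[k]\le\log_2s$ is the usual proof that a distribution on $s$ points has entropy at most $\log_2s$. Part 2 is the padding argument of [OS04] in a different order. Padding first leaves $L$ unchanged, so one need not analyze its effect on $\mathbf E|Y|$ or relabel the tree.

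3. *Subcube partitions.* Part 1 does not use the order of the queries. It applies word for word to any partition of the cube into $s$ subcubes on which $f$ is constant, recovering an extension from [OS07].

4. *Variance and parity queries.* Suppose $f$ has variance $\sigma^2>0$. Using $X-(L/\sigma^2)(f-\mathbf E f)$, whose mean square is $n-L^2/\sigma^2$, sharpens Part 1 to $L^2\le\sigma^2\log_2s$.

   Now let the tree query parities. A nonempty leaf is an affine subspace over $\mathbb F_2$, of codimension $k$, say. On it, some $n-k$ coordinates are independent uniform signs, and each of the other $k$ is a signed product of these. As a multilinear polynomial in the free coordinates, $X$ therefore has at least $n-2k$ degree-one coefficients equal to $1$. By Parseval, the proof goes through with $n-2k$ in place of $n-k$ and gives $L^2\le2\sigma^2\log_2s$. This implies the bound $L^2\le(4\ln2)\,\sigma^2d$ of [BTW15] for parity trees of depth $d$, without their refinement of the tree.

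## 2 Learning monotone functions

For completeness we deduce the learning theorem of [OS04]. Nothing in this deduction is new. As in [OS04], it combines Friedgut's concentration argument [Fri98] with Servedio's method of first finding the influential variables [Ser01]. It uses Bonami's hypercontractive inequality [Bon70] in the following form (see [O'D14, Chapter 9]).

**Theorem 2** *Every $g\colon\{-1,1\}^n\to\mathbb R$ satisfies $\sum_S3^{-|S|}\hat g(S)^2\le\mathbf E[|g|^{4/3}]^{3/2}$.*

**Theorem 3** *Let $0<\epsilon,\delta\le1/2$. There is an algorithm that receives uniformly random labeled examples of a monotone $f\colon\{-1,1\}^n\to\{-1,1\}$ of unknown decision tree size $s\ge2$ and, with probability at least $1-\delta$, outputs a hypothesis of error at most $\epsilon$ within time $s^{O(1/\epsilon^2)}\cdot\mathrm{poly}(n)\cdot\log(1/\delta)$.*

**Proof:** Assume for now that all the estimates below have their stated accuracy. Estimate $\mathrm I(f)=\mathbf E[fX]$ to within $1/2$ and add $3/2$, obtaining $K$ with $\mathrm I(f)+1\le K\le \mathrm I(f)+2$. By Theorem 1, $K\le3\sqrt{\log_2s}$. Put

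$$t=\lceil4K/\epsilon\rceil,\qquad\tau=(t3^t)^{-2}.$$

Estimate each $\mathrm{Inf}_i(f)=\hat f(i)$ to within $\tau/4$, and let $J$ contain the indices whose estimates are at least $3\tau/4$. Influences outside $J$ are below $\tau$. Those inside are at least $\tau/2$, so $|J|\le2K/\tau=2^{O(t)}$. Hence the family $\mathcal F=\{S\subseteq J:|S|\le t\}$ has $2^{O(t^2)}$ members.

Let $g_i=\sum_{S\ni i}\hat f(S)\chi_S$. Then $|g_i|$ is the indicator that flipping $x_i$ changes $f$. Applying Parseval and Theorem 2 to the $g_i$ gives

$$\sum_S|S|\hat f(S)^2=\mathrm I(f),\qquad\sum_{S\ni i,\ |S|\le t}\hat f(S)^2\le3^t\,\mathrm{Inf}_i(f)^{3/2}.$$

A set outside $\mathcal F$ either has more than $t$ elements or contains an index outside $J$. Therefore

$$\sum_{S\notin\mathcal F}\hat f(S)^2\le\frac Kt+3^t\sqrt\tau\,K=\frac{2K}t\le\frac\epsilon2.$$

For each $S\in\mathcal F$, find an estimate $a_S$ of $\hat f(S)$ to within $\sqrt{\epsilon/(2|\mathcal F|)}$, and set $h=\sum_{S\in\mathcal F}a_S\chi_S$. Parseval gives $\mathbf E[(f-h)^2]\le\epsilon$. The hypothesis $\mathrm{sgn}(h)$ errs only where $|f-h|\ge1$, so its error is at most $\epsilon$.

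We estimated $1+n+|\mathcal F|$ means of variables bounded by $n$ in absolute value, each with tolerance at least $2^{-O(t^2)}$. By Hoeffding's inequality and a union bound, time $2^{O(t^2)}\mathrm{poly}(n)\log(1/\delta)$ suffices for all of them to be accurate with probability at least $1-\delta$. Finally, $t^2=O((\log_2s)/\epsilon^2)$. $\square$
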